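# Two Bits per Unit: The Limits of Mutual Information Neural Estimation with ReLU Networks on Curved Relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information the Mutual Information Neural Estimator (MINE) can detect in a relationship $Z=f(X)+\sigma\epsilon$, with $X$ uniform on a cube, $\epsilon$ Gaussian and $\sigma\le1$. The statistics network has ReLU units, while data, weights and optimization are unrestricted. Let $f$ act coordinatewise in dimension $d$. If $f$ is affine, $2d$ units recover the mutual information up to $O(d)$ nats, however small the noise. If $f$ is analytic and not affine, a network of any depth detects at most two bits per unit, plus $O(d)$, and the constant two is optimal. For nonlinear polynomial $f$, a fixed number $L$ of hidden layers of width $m\ge d$ detects $d\min\{\log(1/\sigma),\,2L\log(m/d)\}+O(d)$ nats. For noiseless nondegenerate quadratic maps that mix coordinates, we find the exact coefficient of $\log m$, which can be fractional.

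## 1. Introduction

Mutual information is valued as a measure of dependence because it does not favor linear relationships (Kinney & Atwal, 2014). Belghazi et al. (2018) estimate it by maximizing the Donsker–Varadhan bound over a *statistics network*. They call the population optimum the *neural information measure*, and their approximation lemma shows that a large enough network brings it close to the mutual information. They also report that MINE is *equitable*: on $Z=f(X)+\sigma\epsilon$ with $f(x)\in\{x,x^3,\sin x\}$, the estimate follows the noise level and is insensitive to $f$.

The best-known limits on MINE are statistical. A distribution-free lower confidence bound from $n$ samples cannot exceed about $2\log n$ nats (McAllester & Stratos, 2020), and the variance of MINE can be exponential in the information (Song & Ermon, 2020). These limits treat linear and curved relationships alike, and they disappear with unlimited data. On the approximation side, Sreekumar & Goldfeld (2022) bound the error of shallow networks from above under regularity assumptions. Experiments show that neural estimates change under nonlinear reparametrization (Poole et al., 2019; Czyż et al., 2023). We know of no earlier bound on the information that a given architecture can detect in a curved relationship.

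We prove such bounds for ReLU networks, together with matching constructions. Our contributions are the following.

- For analytic, non-affine, coordinatewise $f$, the MINE objective is at most twice the entropy of the network's activation pattern, plus $O(d)$. This gives the optimal limit of two bits per unit.
- For nonlinear coordinatewise polynomials, we determine the neural information measure up to $O(d)$ at every fixed depth. Matching the linear case takes width of order $d\,\sigma^{-1/(2L)}$, which is exponential in the information per coordinate.
- For noiseless nondegenerate polynomial maps into $\mathbb R^d$, the coefficient of $\log m$ lies between $(2L-1)d$ and $2Ld$. We compute it for all such maps of degree two. Both extremes occur, and so do fractions.

## 2. Background

### 2.1 The neural information measure

Let $\mathbb P$ be the law of $(X,Z)$ and $\mathbb Q$ the product of its marginals. The MINE objective is
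$$\hat I(T)=\mathbb E_{\mathbb P}[T]-\log\mathbb E_{\mathbb Q}[e^T].$$
The Donsker–Varadhan (1983) inequality states that, for every law $\mathbb P'$ under which $T$ is integrable,
$$\mathbb E_{\mathbb P'}[T]-\log\mathbb E_{\mathbb Q}[e^T]\le D_{KL}(\mathbb P'\,\|\,\mathbb Q).\tag{1}$$
In particular, $\hat I(T)\le I(X;Z)$. All logarithms are natural.

### 2.2 ReLU statistics networks

A unit outputs $y_+=\max(y,0)$. Its pre-activation $y$ is an affine function of $(x,z)$ and of the outputs of earlier layers. The network's output is an affine function of the input and all units. We thus allow skip connections, which also covers leaky ReLUs.

We write $I_{L,m}$ for the supremum of $\hat I(T)$ over networks with $L$ hidden layers of at most $m$ units each, with arbitrary weights. Our fixed-depth constructions carry only a bounded number of scalars per coordinate past any layer, so the results on $I_{L,m}$ also hold without skip connections.

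The *activation pattern* records which pre-activations are positive. By induction on the layers, the inputs with a given pattern form a convex set, on which $T$ is affine.

### 2.3 Functional relationships

Throughout, $X$ is uniform on $[-1,1]^k$ and $Z=f(X)+\sigma\epsilon\in\mathbb R^d$, where $\epsilon$ is an independent standard Gaussian vector and $0\le\sigma\le1$. The relationship is *coordinatewise* if $k=d$ and one scalar function, also written $f$, acts on each coordinate. We call this function *curved* if it is analytic near $[-1,1]$ and not affine.

For nonconstant analytic coordinatewise $f$, the differential entropy of $Z_1$ is bounded above and below uniformly in $\sigma$. Hence
$$I(X;Z)=d\log(1/\sigma)+O(d),\tag{2}$$
and the information is infinite at $\sigma=0$. In this sense mutual information is insensitive to $f$.

If $f$ is affine and nonconstant, the network $T=-\|z-f(x)\|_1/\sigma$ has $2d$ units and satisfies $\mathbb E_{\mathbb P}T\ge-d$ and $\mathbb E_{\mathbb Q}e^T\le(C\sigma)^d$. It therefore attains (2) up to $O(d)$.

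## 3. The Ceiling of the Neural Information Measure

### 3.1 Method

To bound $\hat I(T)$, we move each data point at random within its linear region without changing the mean of $T$. Inequality (1) then bounds $\hat I(T)$ by the divergence of the moved law from $\mathbb Q$.

For coordinatewise relationships, we replace a data point by its midpoint with a second data point that has the same activation pattern. On a flat graph the midpoints stay on the graph. On a curved graph they fill a set of positive volume, so their divergence from $\mathbb Q$ can be finite even without noise. All proofs are in the Appendix.

### 3.2 Coordinatewise relationships

**Theorem 1 (two bits per unit).** *Let $f$ be curved. There is $C=C(f)$ such that, for all $d\ge1$ and $\sigma\in[0,1]$, every ReLU network $T$ with $N$ units satisfies*
$$\hat I(T)\le 2H(A\mid\epsilon)+Cd\le 2N\log2+Cd,$$
*where $A$ is its activation pattern at $(X,Z)\sim\mathbb P$.*

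*The constant $2$ is optimal. For $f(x)=x^2$, $\sigma=0$ and every $n\ge1$, some network with $d(n+2)$ units has $\hat I(T)\ge d(2n\log2-\log n-C)$.*

**Theorem 2 (width and depth).** *Let $f$ be curved and $L\ge1$. There is $C=C(f,L)$ such that, for all $m\ge d\ge1$ and $\sigma\in[0,1]$,*
$$\min\Big\{\log\frac1\sigma,\ 2L\log\frac md\Big\}-C\ \le\ \frac{I_{L,m}}d\ \le\ \min\Big\{\log\frac1\sigma,\ 2L\log m\Big\}+C.$$
*If $f$ is a polynomial, the upper bound holds with $m/d$ in place of $m$.*

The two sides match for every curved $f$ in fixed dimension, and for polynomials uniformly in the dimension.

**Related works.** Counting linear pieces shows that a ReLU network cannot approximate a curved function to within less than order $m^{-2L}$ (Telgarsky, 2016; Yarotsky, 2017; Safran & Shamir, 2017). We use that count, as well as Yarotsky's folding construction for the square. Those results do not bound $\hat I(T)$, because a statistics network need not approximate $f$. They also do not give the lower bound, because the network $-K|z-\hat f(x)|$ spends a whole layer on the absolute value. That curvature forces convex sets of large measure to have large volume is the idea behind Oberlin's condition in harmonic analysis (see Gressman, 2019). The proof of Theorem 1 is an entropic form of this idea.

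### 3.3 Relationships that mix coordinates

Call a polynomial map $f:\mathbb R^k\to\mathbb R^d$ *nondegenerate* if its Jacobian has rank $d$ at some point and the Hessians $D^2f_1,\dots,D^2f_d$ are linearly independent at some point. In this subsection $f$ and $L$ are fixed and $m\to\infty$.

**Theorem 3 (polynomial maps).** *If $f$ is a nondegenerate polynomial map and $\sigma=0$, then*
$$\big((2L-1)d-o(1)\big)\log m\ \le\ I_{L,m}\ \le\ 2Ld\log m+O(1).$$

For quadratic maps we close the gap. Let $x^\top B_jx$ be the quadratic part of $f_j$, with $B_j$ symmetric. Let $s_1\ge s_2$ be the two largest singular values of $B(\lambda)=\sum_j\lambda_jB_j$, with $s_2=0$ if $k=1$. Define
$$\omega_m(\lambda)=\frac{\sqrt{s_1s_2}}m+\frac{s_1}{m^2},\qquad V_m=\max\big\{|\det(\lambda^1,\dots,\lambda^d)|:\ \omega_m(\lambda^j)\le1\text{ for all }j\big\}.$$
Informally, $\omega_m(\lambda)$ is the precision to which one layer can test whether $\lambda\cdot(z-f(x))=0$.

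The function $m\mapsto V_m$ is positive and semialgebraic. By Puiseux expansion, $V_m\sim cm^{\beta}$ for a rational number $\beta=\beta(f)$. Since $c|\lambda|/m^2\le\omega_m(\lambda)\le C|\lambda|/m$, we have $d\le\beta\le2d$.

**Theorem 4 (quadratic maps).** *If $f$ is a nondegenerate quadratic map and $\sigma=0$, then for every $L\ge1$,*
$$I_{L,m}=\big(2(L-1)d+\beta(f)+o(1)\big)\log m.$$

**Proposition 5.** *Let $f$ be a nondegenerate quadratic map.*

1. *If the matrices $B(\lambda)$ of rank one span the space of all $B(\lambda)$, then $\beta=2d$.*
2. *If no $B(\lambda)$ has rank one, then $\beta=d$.*
3. *If $f$ squares a polynomial modulo $t^d$, that is, $f_j(x)=\sum_{a+b=j}x_ax_b$ with all indices in $\{0,\dots,d-1\}$, then $\beta=\sum_{j=0}^{d-1}\max\{1,\,2-2j/d\}$.*

**Related works.** For the upper bounds we perturb each point inside a symmetric subset of its linear region. Such subsets go back to Macbeath (1952).

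## 4. Applications

### 4.1 Equitability

Every relationship in Table 1 is noiseless and has infinite mutual information. MINE with a ReLU network scores them differently.

| Relationship $f$ | $\lim_{m\to\infty} I_{L,m}/\log m$ |
|---|---|
| $x$, coordinatewise | $\infty$ |
| $x^3$ or $\sin x$, coordinatewise | $2Ld$ |
| $x_1^2+\dots+x_k^2$, $k\ge2$ | $2L-1$ |
| $(x_1^2,\ x_2^2)$ | $4L$ |
| $(x_1^2,\ 2x_1x_2)$ | $4L-1$ |
| $(x_1^2-x_2^2,\ 2x_1x_2)$ | $4L-2$ |
| $(x_1^2,\ 2x_1x_2,\ x_2^2+2x_1x_3)$ | $6L-5/3$ |

*Table 1. Growth of the neural information measure with the width.*

In the model of Belghazi et al., width $2d$ recovers the information of $f(x)=x$ up to $O(d)$. For $f(x)=x^3$, Theorem 2 shows that width of order $d\,\sigma^{-1/(2L)}$ is necessary and sufficient for an error of that order. Every architecture with $m\ge2d$ therefore ranks some noisy linear relationship above the noiseless cubic one. This is compatible with agreement at moderate noise, but no fixed ReLU architecture is equitable at all noise levels.

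### 4.2 Information bottleneck

Belghazi et al. also minimize MINE to regularize stochastic encoders. For the encoder $Z=\tanh(X)+\sigma\epsilon$, the true regularizer diverges as $\sigma\to0$. By Theorem 1, its ReLU surrogate stays below $2N\log2+Cd$. The encoder can thus transmit unbounded information at bounded cost, even against a perfectly trained statistics network. The same holds for MINE-$f$, whose objective is smaller.

## 5. Conclusion

A ReLU statistics network can detect unlimited information in a flat relationship and only a bounded amount in the curved relationships studied here. We found sharp bounds for coordinatewise polynomials and for noiseless nondegenerate quadratic maps.

The upper bounds use piecewise linearity and do not apply to smooth activations such as the ELU, which Belghazi et al. use in several experiments. Two gaps remain. For non-polynomial $f$, the sides of Theorem 2 differ by up to $2L\log d+O(1)$. For general maps of degree above two, Theorem 3 does not identify the exact coefficient.

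## Appendix: Proofs

Constants $c,C>0$ may change from line to line. They depend only on $f$ and, from A.2 on, on $L$. We write $h$ for differential entropy and use three published results.

- **Logarithmic Hardy–Littlewood–Sobolev inequality** (Carlen & Loss, 1992; Beckner, 1993). If $Y,Y'$ are i.i.d. bounded real variables with finite differential entropy, then $h(Y)\le\mathbb E\log|Y-Y'|+\log2\pi$.
- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). Any $m\ge d$ polynomials of degree at most $p$ in $d$ variables realize at most $(8epm/d)^d$ sign vectors in $\{-,0,+\}^m$.
- **Tubes** (Wongkew, 1993). If $q\not\equiv0$ has degree at most $p$, the points of $[0,1]^k$ within distance $t$ of a zero of $q$ in $[0,1]^k$ have volume at most $C(k,p)\,t$.

### A.1 Proof of Theorem 1

Condition on $\epsilon=e$, so that $A$ is a function of $X$. Cut $[-1,1]$ at the zeros of $f''$ into $r$ intervals. Let $S$ consist of $A$ and the interval containing each $X_j$. Then $H(S)\le H(A\mid\epsilon=e)+d\log r$.

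Let $X'$ be a conditionally independent copy of $X$ given $S$, and put
$$\bar X=\tfrac12(X+X'),\qquad\bar Y=\tfrac12\big(f(X)+f(X')\big).$$
Let $\mathbb P'_e$ be the law of $(\bar X,\bar Y+\sigma e)$. This is the midpoint of two points with the same pattern, so $\mathbb E_{\mathbb P'_e}T=\mathbb E_{\mathbb P}[T\mid\epsilon=e]$.

**Entropy of the midpoint.** We have $h(X)=d\log2$ and $h(X,X')=2h(X)-H(S)$.

The coordinates $X_j$, $X_j'$ and $\bar X_j$ lie in one interval of strict convexity or concavity. There, $t\mapsto f(\bar x+t)+f(\bar x-t)$ is strictly monotone for $t>0$. So the map $(X,X')\mapsto(\bar X,\bar Y)$ is at most $2^d$-to-one, and its Jacobian is $\prod_j|f'(X_j)-f'(X_j')|/4$. Hence
$$h(\bar X,\bar Y)\ge2h(X)-H(S)-d\log8+\sum_j\mathbb E\log|f'(X_j)-f'(X'_j)|.$$

Given $S$, the variables $f'(X_j)$ and $f'(X_j')$ are i.i.d., and $f'$ is injective on the relevant interval. Also $\log|f''|$ is integrable, because $f$ is curved. The logarithmic Hardy–Littlewood–Sobolev inequality gives
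$$\mathbb E\log|f'(X_j)-f'(X'_j)|\ge h(X_j\mid S)+\mathbb E\log|f''(X_j)|-\log2\pi.$$
Since $\sum_jh(X_j\mid S)\ge h(X\mid S)=h(X)-H(S)$, we obtain
$$h(\bar X,\bar Y)\ge-2H(S)-Cd.$$

**The reference density.** On the interval $f([-1,1])$, the density of $f(X_1)$ is at least $1/(2\max|f'|)$. For $y$ in that interval, integrate over its points within distance $\sigma$ of $y$. This shows that the density of $Z_1$ at $y+\sigma e_j$ is at least $c\exp(-(1+|e_j|)^2/2)$. For $\sigma=0$ the same bound is immediate. Therefore
$$D_{KL}(\mathbb P'_e\,\|\,\mathbb Q)\le2H(A\mid\epsilon=e)+Cd+\tfrac12\sum_j(1+|e_j|)^2.$$
Applying (1) and averaging over $e$ proves the first inequality. The second holds because $A$ takes at most $2^N$ values.

**Optimality.** Let $d=1$, $f(x)=x^2$ and $\sigma=0$. An absolute value $|y|=2y_+-y$ costs one unit. Put $u_0=|x|$ and $u_j=|u_{j-1}-2^{-j}|$. Then
$$u_j\le2^{-j},\qquad u_{j-1}^2-u_j^2=2^{1-j}u_{j-1}-4^{-j}.$$
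So $g=x^2-u_n^2$ is affine in the $u_j$ and lies within $4^{-n}$ of $x^2$.

The network $T=-4^n|z-g(x)|$ has $n+2$ units and $\mathbb E_{\mathbb P}T\ge-1$. Under $\mathbb Q$, the variable $Z-X^2$ has density $O(\log(2/|t|))$ at $t\in[-1,1]$. Hence $\mathbb E_{\mathbb Q}e^T\le Cn4^{-n}$, which is the claim for $d=1$. For general $d$, sum one copy per coordinate and use the additivity of $\hat I$. ∎

### A.2 Proof of Theorem 2: upper bounds

The bound $\log(1/\sigma)+C$ follows from (2). By Theorem 1, it remains to bound $H(A\mid\epsilon=e)$, so we fix $e$.

Since the coordinates of $X$ are independent,
$$H(A)=\sum_jI(A;X_j\mid X_{<j})\le\sum_jI(A;X_j\mid X_{-j})=\sum_jH(A\mid X_{-j}).$$
Fix $X_{-j}$ and start from the $r$ intervals of A.1. On a subinterval where the earlier layers have constant pattern, each pre-activation of the next layer has the form $a+bx_j+b'f(x_j)$. It either vanishes identically or has at most two zeros. So, apart from finitely many points, $[-1,1]$ splits into at most $r(2m+1)^L$ intervals of constant pattern. This gives $H(A)\le d(L\log m+C)$.

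If $f$ is a polynomial of degree $p$, we count layer by layer, as in Bartlett et al. (1998). Given the pattern of the earlier layers, the next pre-activations are $m$ polynomials of degree at most $p$ in $x\in\mathbb R^d$. The sign pattern bound gives $H(A)\le dL\log(8epm/d)$. ∎

### A.3 Proof of Theorem 2: lower bound

**Gates.** A *gate* outputs $v\,\mathbf 1\{y>0\}$, where $v$ and $y$ are affine in the input and earlier outputs. In our constructions, $y\ne0$ almost surely under both $\mathbb P$ and $\mathbb Q$.

Replace each gate by the two units $(v+Ky)_+-(Ky)_+$. This expression is bounded by $|v|$, and it equals the gate once $K|y|\ge|v|$. As $K\to\infty$, the resulting ReLU networks converge almost surely and are bounded by a fixed multiple of $1+|z|$. Their objectives converge by dominated convergence. We may therefore use gates at a cost of two units each.

**Digits.** Divide $[-1,1]$ into $n^l$ equal *level-$l$ intervals*, and let $c_l(x)$ be the left endpoint of the one containing $x$. The next lemma propagates Taylor coefficients along this grid, in the spirit of Yarotsky & Zhevnerchuk (2020).

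**Lemma 6.** *Let $\phi$ be a polynomial of degree at most $p$ on each level-1 interval, and let $v\in\{1,x,z\}$. Then $l\ge1$ layers of $O((p+1)n)$ gates compute $c_l$ and all $\phi^{(j)}(c_l)v$, $0\le j\le p$, as affine functions of their outputs.*

*Proof.* For $l=1$, each quantity is a step function of $x$ with $n$ steps, times $v$ or $1$.

Let $l>1$ and $\Delta=2n^{-l}$. When $c_l=c_{l-1}+i\Delta$, Taylor's formula writes $\phi^{(j)}(c_l)v$ as a fixed linear combination $Y_i$ of the quantities at level $l-1$. Hence, almost everywhere,
$$\phi^{(j)}(c_l)v=Y_0+\sum_{i=1}^{n-1}(Y_i-Y_{i-1})\mathbf 1\{x-c_{l-1}-i\Delta>0\}.$$
The case $\phi(x)=x$, $v=1$ gives $c_l$ itself. ∎

Let $d=1$ and $\tau=n^{-2L}\ge\sigma$. We will build a network of width $C_0n$ with $\hat I(T)\ge\log(1/\tau)-C$. The theorem then follows by summing $d$ copies with
$$n=\big\lfloor\min\{m/(C_0d),\ \sigma^{-1/(2L)}\}\big\rfloor,$$
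or by taking $T=0$ if this $n$ is zero.

**The construction.** Let $J_i$ be the level-$L$ intervals, of length $\Delta=2n^{-L}$, and let $t_i$ be the tangent to $f$ at the left endpoint of $J_i$. On each level-1 interval, put $\kappa=\min\{1,\inf|f''|\}$, and let $\kappa_i$ be the value of $\kappa$ on $J_i$.

Set $\chi_i(x)=0$ on $J_i$, and $\chi_i(x)=\operatorname{sign}(f(x)-t_i(x))$ elsewhere. Define
$$F(x,z)=\sum_i\kappa_i\Big(|z-t_i(x)|-\chi_i(x)\big(z-t_i(x)\big)\Big),$$
where the sum is over the $n$ intervals $J_i$ inside the level-$(L-1)$ interval containing $x$.

Every term is nonnegative, and the term with $x\in J_i$ equals $\kappa(x)|z-t_i(x)|$. Therefore
$$F(x,z)\ge\kappa(x)|z-f(x)|-C\tau.\tag{3}$$

**The joint term.** We claim that, for all $x$ and all $u\ge0$,
$$\sum_i\kappa_i\mathbf 1\{|t_i(x)-f(x)|\le u\tau\}\le C(1+u).\tag{4}$$
Discard the $O(1)$ intervals whose closure meets $[x-\Delta,x+\Delta]$ or contains a zero of $f''$. The others form $O(1)$ runs of consecutive intervals.

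The value at $x$ of the tangent at $a$ has derivative $f''(a)(x-a)$ with respect to $a$. Along a run, $t_i(x)$ is therefore monotone, and $|t_{i+1}(x)-t_i(x)|\ge\kappa_i\Delta^2\ge\kappa_i\tau$. Each run contributes at most $2u+1$, which proves (4).

A term of $F$ with $x\notin J_i$ is at most $2\kappa_i\big(|z-f(x)|-|t_i(x)-f(x)|\big)_+$. Since $\sigma\le\tau$, (4) gives
$$\mathbb E_{\mathbb P}F\le C\tau\,\mathbb E(1+|\epsilon|)^2\le C\tau.\tag{5}$$

**Realizing $F$.** If $L=1$, each $\chi_i$ is a step function with $O(1)$ jumps. So $F$ is one layer of $O(n)$ units and gates.

If $L\ge2$, all intervals in the sum lie in one level-1 interval. On it, either $\kappa=0$ or $f''$ has a constant sign $w$. With $v_i=w\kappa\,(z-t_i(x))$,
$$F=\sum_i\big(|v_i|-v_i\mathbf 1\{x\notin J_i\}\big).$$
Number these intervals $i=0,\dots,n-1$ and put $a=c_{L-1}+i\Delta$. Then
$$v_i=w\kappa\,z-w\kappa f'(a)\,x-w\kappa\big(f(a)-af'(a)\big).$$
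On each level-1 interval, replace the last two coefficients by their Taylor polynomials of degree $2L$ in $a$. This changes $F$ uniformly by $O(n\cdot n^{-2L-1})=O(\tau)$, so (3) and (5) still hold. By Lemma 6 and Taylor's formula, every $v_i$ is then available after $L-1$ layers. The last layer computes $F$ with $O(n)$ units and gates.

**The marginal term.** Let
$$q(x)=\tau^{-1}\,\mathbb E\exp\big(-\kappa(x)|Z-f(x)|/\tau\big)\le1/\tau.$$
On each level-1 interval, put $b=-\log\sup q$. This step function costs $O(n)$ gates. Take $T=b(x)-F/\tau$. By (3) and (5),
$$\hat I(T)\ge\log(1/\tau)+\mathbb E\,b(X)-C.$$
It remains to show that $\mathbb E\,b(X)\ge-C$.

Let $W$ be the finite set of values of $f$ at $\pm1$ and at its critical points. Analyticity gives $|f'(x)|\ge c\operatorname{dist}(f(x),W)$. So the density $p_0$ of $f(X)$ satisfies $p_0(y)\le C/\operatorname{dist}(y,W)$. The same bound holds for averages of $p_0$ over intervals centered at $y$: use the pointwise bound for short intervals and $\int p_0=1$ for long ones.

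Now $q(x)$ integrates $p_0$ against a symmetric unimodal kernel centered at $f(x)$, of total mass $2/\kappa(x)$. Thus
$$q(x)\le\frac{C}{\kappa(x)\operatorname{dist}(f(x),W)}.$$
The set $E=f^{-1}(W)\cup\{f''=0\}$ is finite. On level-1 intervals at distance at least $1/n$ from $E$, analyticity now gives $-b(x)\le C+C|\log\operatorname{dist}(x,E)|$, which is integrable. The other $O(1)$ intervals contribute $O(n^{-1}\log(1/\tau))=O(1)$ to $-\mathbb E\,b(X)$. ∎

### A.4 Proofs of Theorems 3 and 4: upper bounds

**Lemma 7.** *Let $U$ be uniform on $[0,1]^k$ and let $q$ be a polynomial of bounded degree.*

*(a) For all $t>0$, $\Pr\big(|q(U)|<t\|D^2q(U)\|\big)\le C\sqrt t$.*

*(b) If $q$ has degree two and quadratic part $B(\lambda)\ne0$, then for $0<\theta\le1$ and $m\ge2$,*
$$\Pr\big(|q(U)|<\theta\,\omega_m(\lambda)\big)\le C\sqrt\theta\,(\log m)/m.$$

*Proof.* (a) Up to a constant, $\|D^2q\|$ is bounded by the largest second derivative along the directions $e_a$ and $e_a+e_b$. On a line,
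$$\frac{q''}{q}=\sum_{i\ne j}\frac1{(u-r_i)(u-r_j)},$$
where the $r_i$ are the complex roots. So $|q|<Ct|q''|$ forces $u$ to lie within $O(\sqrt t)$ of a root. Now apply Fubini's theorem.

(b) Rotate to the eigenbasis of $B(\lambda)$, where $U$ has bounded density and bounded support. Fix all coordinates but the first. For some value $g$ depending on the other coordinates, $\pm q=s_1(u_1-a)^2+g$. The set of $u_1$ with $|q|<t$ has length at most $4t/\sqrt{s_1(|g|+t)}$. In particular,
$$\Pr(|q(U)|<t)\le C\sqrt{t/s_1}.$$

If $s_2>0$, the set of $u_2$ with $|g|\le y$ has length at most $C\sqrt{y/s_2}$. Integrating over $u_2$ by rearrangement gives
$$\Pr(|q(U)|<t)\le\frac{Ct}{\sqrt{s_1}}\int_0^C\frac{du}{\sqrt{cs_2u^2+t}}\le\frac{Ct}{\sqrt{s_1s_2}}\log\Big(2+\frac{s_2}t\Big).$$
Take $t=\theta\omega_m(\lambda)$. Use the first bound if $s_2\le s_1/m^2$, and the second otherwise. ∎

Fix a network $T$.

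**Freezing the first $L-1$ layers.** We define nested dyadic cubes $R_0=[-1,1]^k\supseteq\dots\supseteq R_{L-1}$ containing $X$. Suppose that the layers before $l$ have constant pattern on the graph of $f$ over $R_{l-1}$. The pre-activations of layer $l$ are then polynomials of bounded degree in $x$. Let $R_l$ be the largest dyadic subcube containing $X$ on which none of the nonzero polynomials among them vanishes.

The possible cubes $R_l$ partition $R_{l-1}$ up to a null set, so $X$ is uniform on $R_l$ given $R_l$. By the tube bound, the ratio of the sides of $R_l$ and $R_{l-1}$ is below $t$ with probability at most $Cmt$. The side $\Delta$ of $R_{L-1}$ therefore satisfies
$$\mathbb E\log(1/\Delta)\le(L-1)\log m+C.\tag{6}$$

Given $R_{L-1}$, freeze the pattern of the first $L-1$ layers. Each of the at most $Lm$ pre-activations becomes an affine function $\ell_i(x,z)$, with $z$-gradient $\lambda_i$. Suppose that $|\lambda_i\cdot v|\le|\ell_i(X,f(X))|$ for all $i$. By induction on the layers, no pre-activation changes sign on the segment between the points $(X,f(X)\pm v)$. So $T$ is affine on that segment.

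**Room to move.** Put
$$\kappa(x)=\min\Big\{1,\ \min_{|\lambda|=1}\Big\|\sum_j\lambda_jD^2f_j(x)\Big\|\Big\}.$$
This is at least a constant times the Gram determinant of the Hessians, which is a nonzero polynomial. Hence $\log\kappa$ is integrable.

For Theorem 3, take $\omega(\lambda)=|\lambda|/m^2$ and $\Lambda=C$. For Theorem 4, take $\omega=\omega_m$ and $\Lambda=C\log m$. Define
$$\Theta=\min\Big\{1,\ \min_{i:\lambda_i\ne0}\frac{|\ell_i(X,f(X))|}{\Delta^2\kappa(X)\,\omega(\lambda_i)}\Big\}.$$
Rescale $R_{L-1}$ to the unit cube and apply Lemma 7 to each $\Delta^{-2}\ell_i(x,f(x))$. A union bound gives $\Pr(\Theta<\theta)\le L\Lambda\sqrt\theta$. Hence
$$\mathbb E\log(1/\Theta)\le2\log\Lambda+C.\tag{7}$$

Choose $\lambda^1,\dots,\lambda^d$ in $\{\omega\le1\}$ with the largest absolute determinant $V$. In the two cases, $V=m^{2d}$ and $V=V_m$. By Cramer's rule, every $\lambda$ in $\{\omega\le1\}$ has coefficients in $[-1,1]$ in this basis. The symmetric set
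$$K=\{v:|\lambda^j\cdot v|\le1/d\text{ for all }j\}$$
thus satisfies $|\lambda\cdot v|\le\omega(\lambda)$ for all $\lambda$ and all $v\in K$. It has volume $(2/d)^d/V$ and bounded diameter.

**The reference density.** Reorder the coordinates so that the Jacobian determinant $D(x)$ of $\Phi(x)=(f(x),x_{d+1},\dots,x_k)$ is a nonzero polynomial. Let $\rho(x)$ be the smaller of $|D(x)|$ and the distance from $x$ to the boundary of the cube. Then $\log\rho$ is integrable.

The first two derivatives of $\Phi$ are bounded. By the inverse function theorem, the image of the cube contains a ball of radius $c\rho(x)^2$ around $\Phi(x)$. The density of $\Phi(X)$ is at least $c$ on that image. So the density of $Z$ is at least $c\rho(x)^{2(k-d)}$ within distance $c\rho(x)^2$ of $f(x)$.

**Conclusion.** Given $X$, draw $v$ uniformly from $c\,\rho(X)^2\kappa(X)\Theta\Delta^2K$, with $c$ small. Let $\mathbb P'$ be the law of $(X,f(X)+v)$. By symmetry, $\mathbb E_{\mathbb P'}T=\mathbb E_{\mathbb P}T$. By (1), (6) and (7),
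$$\hat I(T)\le D_{KL}(\mathbb P'\,\|\,\mathbb Q)\le2(L-1)d\log m+\log V+2d\log\Lambda+C.$$
This proves both upper bounds. ∎

### A.5 Proofs of Theorems 3 and 4: lower bounds

Fix $\delta>0$ and let $n$ be large. A *wall* for $\lambda\in\mathbb R^d$ is a network $F$ with $L$ hidden layers of width $O(n^{1+\delta})$ such that, for $x$ in the cube:

- $F\ge-1$ for all $z$;
- $F\le1$ when $z=f(x)$;
- $F\ge\log^2n$ when $|\lambda\cdot(z-f(x))|\ge1$.

Gates are allowed, and a null set of $x$ may be excluded.

**Lemma 8.** *Let $\alpha>0$. Suppose that, for every $\delta>0$ and all large $n$, there are walls for vectors $\lambda^1,\dots,\lambda^d$ with $|\det(\lambda^1,\dots,\lambda^d)|\ge cn^\alpha$. Then $I_{L,m}\ge(\alpha-o(1))\log m$.*

*Proof.* By nondegeneracy, $Z$ has a density. By Sard's theorem, the critical values of $f$ on the cube form a compact null set. Universal approximation (Leshno et al., 1993) gives a one-layer network $\psi(z)$, independent of $n$, with the following properties on the range of $Z$. It is nonnegative, it is at least $1$ near the critical values, and $\mathbb E\psi(Z)\le\delta$. Away from the critical values $f$ is a submersion, so the density of $Z$ is at most some $C_\delta$ where $\psi<1$.

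Let $F_j$ be the walls, and put $T=-\sum_jF_j-\alpha\psi\log n$. Then $\mathbb E_{\mathbb P}T\ge-d-\alpha\delta\log n$.

Under $\mathbb Q$, there are three cases: some wall is at least $\log^2n$, or $\psi\ge1$, or $\psi<1$ and $z-f(x)$ lies in a parallelepiped of volume $O(n^{-\alpha})$. Hence
$$\mathbb E_{\mathbb Q}e^T\le e^d\big(e^{-\log^2n}+n^{-\alpha}+CC_\delta n^{-\alpha}\big).$$
So width $O(n^{1+\delta})$ achieves $\alpha(1-\delta)\log n-O(1)$. Let $\delta\to0$. ∎

We use the standard fact that the polynomials of degree at most $p$ are spanned by finitely many $p$-th powers of affine forms. These forms can be chosen from any nonempty open set.

**Walls for Theorem 3.** Write $f_j(x)=\sum_rg_r(\xi_r)$, with univariate polynomials $g_r$ and nonzero linear forms $\xi_r$ taking values in $[-1,1]$. Let $\Delta=2n^{-(L-1)}$ and $a_r=c_{L-1}(\xi_r)$. By Lemma 6, $L-1$ layers of width $O(n)$ compute $a_r$ and
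$$u_r=\frac{\xi_r-a_r}\Delta,\qquad y=\Delta^{-2}\Big(z_j-\sum_r\big[g_r(a_r)+g_r'(a_r)(\xi_r-a_r)\big]\Big).$$
When $L=1$, these quantities are affine in the input.

Taylor's formula gives $z_j-f_j(x)=\Delta^2(y-\Pi(a,u))$, where the degree and coefficients of the polynomial $\Pi$ are bounded independently of $n$. In particular, $|\Pi|\le C_1$.

Expand $(y-\Pi)^2$ in powers of affine forms. Interpolate each power linearly at $\lceil n\log^2n\rceil$ equally spaced points of its range on $|y|\le C_1+1$, and extend it by constants. The result is a bounded one-layer network with error $O(n^{-2}\log^{-4}n)$ on $|y|\le C_1+1$.

Multiply this network by $2n^2\log^2n$, and add a large multiple of $(y-C_1)_++(-y-C_1)_+$. We obtain a wall for $\lambda^j=n\Delta^{-2}e_j$. Lemma 8 with $\alpha=(2L-1)d$ completes the proof of Theorem 3. ∎

For Theorem 4, the last layer must exploit nearly flat directions. The next lemma does this by Abel inversion.

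**Lemma 9.** *Fix $M,\delta>0$ and a smooth function $\phi$ that vanishes on a half-line $[w_0,\infty)$. Let $R\ge1$ and $0<\mu\le1$. One layer of $O(Rn^{\delta/2}/\mu)$ units computes a bounded function of $(\xi,y)$ that equals $\phi(y-\xi^2)+O(\mu^2+n^{-3})$ whenever $|\xi|\le R$ and $y-\xi^2\ge-M$.*

*Proof.* The function $G(t)=-\pi^{-1}\int\phi'(t+b^2)\,db$ is smooth and vanishes on $[w_0,\infty)$. Put $w=y-\xi^2$. Polar coordinates give
$$\phi(w)=\int G\big(w+(a-\xi)^2\big)\,da=\int G(y-2a\xi+a^2)\,da.$$
For each $a$, the last argument is affine in $(\xi,y)$.

For $w\ge-M$, the integrand is supported in $|a-\xi|\le C$, and each of its derivatives in $a$ is uniformly bounded. By Poisson summation, the Riemann sum with step $n^{-\delta/2}$ has error $O(n^{-3})$. It needs only the nodes with $|a|\le R+C$.

Finally, interpolate $G$ linearly on $[-M,w_0]$ with mesh at most $\mu$, and extend it by constants. The nodes with nonzero error have bounded total weight, so the added error is $O(\mu^2)$. ∎

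**Walls for Theorem 4.** Let $\lambda\ne0$ and $\omega_n(\lambda)\le1$. We build a wall for $n^{2(L-1)}\lambda/k$. Applying Lemma 8 to a basis attaining $V_n$ then gives $\alpha=2(L-1)d+\beta$.

After an affine change of variables,
$$\lambda\cdot(z-f(x))/k=y-\sum_ia_ix_i^2,$$
where $|x_i|\le1$ and the $a_i$ are the eigenvalues of $B(\lambda)$, ordered so that $|a_1|=s_1$.

*The first $L-1$ layers.* The functions $u(t)=n\operatorname{dist}(t,\mathbb Z/n)$ and $g(t)=t^2-u(t)^2/n^2$ are continuous and piecewise linear, with $O(n)$ pieces on $[-1,1]$. One layer can therefore replace $x_i$ by $u(x_i)$ and $y$ by $n^2\big(y-\sum_ia_ig(x_i)\big)$. This multiplies $y-\sum_ia_ix_i^2$ by $n^2$. After $L-1$ such layers, it remains to detect $|y-\sum_ia_ix_i^2|\ge1$ with one layer.

*Normalization.* Put
$$\eta=\max\{s_2,\,s_1/n^2\},\qquad R=\sqrt{s_1/\eta}\in[1,n],\qquad\tau=R/n.$$
Then $\tau\eta\le\omega_n(\lambda)\le1$. Divide by $\eta\operatorname{sign}(a_1)$, rescale $y$ accordingly, and put $\xi=Rx_1$ and $w=y-\xi^2$. It suffices to detect $|w-q|\ge\tau$, where $q$ is a diagonal quadratic form in $x'=(x_2,\dots,x_k)$ with coefficients in $[-1,1]$. Note that $|q|\le k$.

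*The last layer.* Write $(w-q)^2=\sum_jb_j(w+\ell_j(x'))^4$, with fixed affine forms $\ell_j$ and bounded coefficients $b_j$. Let $\phi$ be smooth and compactly supported, and equal to $t^4$ on all values of $w+\ell_j(x')$ with $|w|\le k+2$. Let $\phi_0$ decrease smoothly from $1$ on $(-\infty,k]$ to $0$ on $[k+2,\infty)$.

For a large constant $C_2$, the function
$$\Psi=\sum_jb_j\,\phi\big(w+\ell_j(x')\big)+C_2\big(1-\phi_0(w)\big)$$
vanishes when $w=q$. It satisfies $\Psi\ge\min\{1,(w-q)^2\}$ for all $w\ge-k-2$.

Apply Lemma 9 to each term with $\mu=\tau/\log^2n$, using $y+\ell_j(x')$ in place of $y$ for the terms of the sum. This gives a bounded one-layer network $\tilde\Psi$ with $O(n^{1+\delta/2}\log^2n)$ units and with $|\tilde\Psi-\Psi|=O(\mu^2)$ for $w\ge-k-2$. Define
$$F=\frac{2\log^2n}{\tau^2}\,\tilde\Psi+K\sum_{a\in\mathbb Z,\ |a|\le R+1}\big(-k-y+2a\xi-a^2\big)_+.$$
Each summand equals $(-k-w-(a-\xi)^2)_+$. The sum therefore vanishes for $w\ge-k$ and is at least $1$ for $w\le-k-2$. For large $n$ and sufficiently large $K$, the network $F$ is the required wall. ∎

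### A.6 Proof of Proposition 5

In case 1, a basis of rank-one directions has $\omega_m=O(m^{-2})$, so $\beta=2d$. In case 2, compactness gives $\omega_m(\lambda)\ge c|\lambda|/m$, so $\beta=d$.

In case 3, we may assume $d\ge2$. Here $B(\lambda)_{ab}=\lambda_{a+b}$, with $\lambda_j=0$ for $j\ge d$. The Jacobian determinant is $(2x_0)^d$, so $f$ is nondegenerate.

*Lower bound.* For $0\le i<d/2$, take $\lambda^i=(1,t_i,\dots,t_i^{d-1})$ with $t_i=i\,m^{-2/d}$. The matrix $B(\lambda^i)$ is within $O(m^{-2})$ of the rank-one matrix $(t_i^{a+b})$, so $\omega_m(\lambda^i)=O(m^{-2})$.

Complete the basis with the unit vectors $e_j$, $j\ge d/2$, which have $\omega_m=O(1/m)$. The determinant is a Vandermonde determinant of order $\prod_{j<d/2}m^{-2j/d}$. Dividing each vector by its value of $\omega_m$ gives the claimed lower bound on $\beta$.

*Upper bound.* Normalize $s_1=1$ and put $\eta=\max\{s_2,m^{-2}\}$, so that $\omega_m(\lambda)\ge\sqrt\eta/m$. We claim that $|\lambda_j|\le C\eta^{j/d}$.

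Only small $\eta$ needs an argument. The matrix $B(\lambda)$ has rank one only when $\lambda$ is a multiple of $e_0$, so compactness gives $|\lambda_0|\ge1/2$. Every $2\times2$ minor has absolute value at most $\eta$. With $t=\lambda_1/\lambda_0$, this gives $\lambda_{j+1}=t\lambda_j+O(\eta)$ for $j<d$. Since $\lambda_d=0$, we get $t^d=O(\eta)$, and the claim follows.

Consequently,
$$\frac{|\lambda_j|}{\omega_m(\lambda)}\le Cm\,\eta^{j/d-1/2}\le Cm^{\max\{1,\,2-2j/d\}}.$$
Expanding the determinant bounds $V_m$ by a constant times the product of these quantities over $j$. ∎
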